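\documentclass{IEEEtran}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\newcommand{\h}{\hspace*{0.2in}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{NC Algorithms for Near-Popular Matchings in Two-Sided Preference Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching has unpopularity factor at most $u$ if no other matching beats it, in a vote among the participants, by a ratio larger than $u$. Popular matchings are the case $u=1$. We study how small this factor can be made in parallel when all $n$ participants have strictly ordered preference lists. We give deterministic algorithms with polylogarithmic time and near-linear work that achieve factor $O(\log n)$ for the roommates problem, which is optimal in the worst case, and $O(\log n/\log\log n)$ for the marriage problem. For marriage with lists of polylogarithmic length, an RNC algorithm achieves factor $3$. On the other hand, any factor below $3/2$ is CC-hard, and finding a popular matching in a marriage instance is NC-equivalent to finding a stable one. Our marriage algorithm can return $1-\varepsilon$ times the maximum number of pairs for any fixed $\varepsilon>0$. This loss is necessary unless $\mathrm{CC}\subseteq\mathrm{NC}$: for fixed $\delta>0$, it is CC-hard to find a perfect matching with factor $n^{1-\delta}$, even if a perfect stable matching exists.
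\end{abstract}

\section{Introduction}
Popularity was introduced by G\"ardenfors \cite{gar} for the marriage problem of Gale and Shapley \cite{gs}. A matching is popular if it never loses a vote against another matching, and every stable matching has this property. Stable marriage is complete for the comparator circuit class CC \cite{ms}, which is conjectured not to be contained in NC \cite{cfl}. Hu and Garg \cite{hg} showed that popular matchings can be found in NC when only one side has preferences and these are strict. Their algorithm rests on the characterization of Abraham et al.\ \cite{aikm}, which leaves each applicant two candidate posts. It is natural to ask whether popularity also gives a way around the stable marriage barrier when both sides vote.

We show that exact popularity does not, but approximate popularity does. We use the \emph{unpopularity factor} of McCutchen \cite{mcc}. Huang and Kavitha \cite{hk} gave a sequential algorithm with factor $O(\log n)$ for the roommates problem, and instances in which every matching has factor $\Omega(\log n)$. For marriage, Kavitha \cite{kav} gave a sequential algorithm with factor $k-1$ and at least $k/(k+1)$ times the maximum size, for each $k\ge2$.

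Earlier parallel algorithms give other guarantees. Feder et al.\ \cite{fmp} find a stable matching in sublinear, but polynomial, time. Flor\'een et al.\ \cite{fkps} show that a few Gale--Shapley rounds leave few blocking pairs when lists are short. For arbitrary lists, Ostrovsky and Rosenbaum \cite{or} and Chang and Chatterjee \cite{cha} quickly reduce the blocking pairs to a small fraction of all edges. Such counts do not bound the unpopularity factor, since one blocking pair of unmatched vertices makes it infinite. Zheng and Garg \cite{zg} obtain Pareto optimal house allocations from minimum-weight perfect matchings \cite{mvv}, and bipartite matching has recently been placed in NC \cite{cggrt}. With two-sided preferences, however, Pareto optimality only bounds the factor by $n-1$. We know of no earlier NC or RNC algorithm with a polylogarithmic factor in this setting.

\subsection{Our Contributions}
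All preferences are strict, and lists may be incomplete. An instance has $n$ vertices and $m$ edges. Near-linear work means $m\log^{O(1)}n$ operations.
\begin{enumerate}
\item For roommates, we achieve the worst-case optimal factor $O(\log n)$ in NC with near-linear work (Theorem \ref{thm:room}).
\item For marriage, we achieve factor $O(\log n/\log\log n)$ in NC with near-linear work. For any fixed $\varepsilon>0$, the matching can be made to have at least $1-\varepsilon$ times the maximum size. For any fixed $\delta>0$, a constant factor is possible in $O(n^\delta)$ time (Theorem \ref{thm:mar} and Corollary \ref{cor:mar}).
\item For marriage with lists of polylogarithmic length, we achieve factor $3$ in RNC (Theorem \ref{thm:short}). Any factor below $3/2$ is CC-hard, even for lists of length at most five (Theorem \ref{thm:hard}).
\item For every fixed $\delta>0$, finding a perfect matching with factor $n^{1-\delta}$ is CC-hard, even in marriage instances that have a perfect stable matching (Theorem \ref{thm:perfect}). Factor $n-1$ is achievable in RNC, so the exponent is tight.
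\item We find a Pareto optimal house allocation in NC with near-linear work (Corollary \ref{cor:po}).
\end{enumerate}

The algorithms build the matching in layers, so that every blocking edge leads to an earlier layer. Working in layers follows Huang and Kavitha \cite{hk}. The difficulty is to compute one layer in parallel. We need a matching that is exactly stable after a few vertices are deleted, and the deleted vertices must all be on the \emph{same} side. Otherwise blocking edges could lead both into and out of a layer.

\subsection{Organization of the paper}
Section \ref{sec:pre} fixes notation. Section \ref{sec:layer} computes one layer. Sections \ref{sec:mar} and \ref{sec:room} treat the marriage and roommates problems. Section \ref{sec:hard} proves the hardness results, and Section \ref{sec:open} lists what remains open.

\section{Preliminaries}\label{sec:pre}
\subsection{Popular Matchings with Two-Sided Preferences}
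A \emph{roommates instance} is a graph $G=(V,E)$ in which every vertex strictly ranks its incident edges and prefers each of them to being unmatched. It is a \emph{marriage instance} if $G$ is bipartite, with men $\mathcal A$ and women $\mathcal B$. Input graphs are simple, and isolated vertices are ignored. Section \ref{sec:layer} and Lemma \ref{lem:cmp} also allow parallel edges. We write $M(v)$ for the edge of a matching $M$ at $v$, $V(M)$ for the set of matched vertices, and $\nu(G)$ for the maximum size of a matching. Logarithms are to base $2$.

When $M'$ is compared with $M$, a vertex is a \emph{gainer} if it prefers $M'$ and a \emph{loser} if it prefers $M$.

\begin{definition}
The unpopularity factor $u(M)$ is the least $u\ge0$ such that, for every matching $M'$, the number of gainers is at most $u$ times the number of losers. It is $\infty$ if there is no such $u$. The matching $M$ is popular if $u(M)\le1$.
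\end{definition}

We use the CREW PRAM. An algorithm is \emph{fast} in parameters $p_1,p_2,\dots\ge1$ if it is deterministic, its time is polynomial in these parameters and $\log m$, and its work is at most $m$ times such a polynomial.

\subsection{Stable Matchings}
An edge outside $M$ \emph{blocks} $M$ if both endpoints prefer it to their situation in $M$. A matching is \emph{stable} if no edge blocks it. Saying that $M$ is stable in $G-X$ includes that $M$ avoids $X$. We use a standard comparison.

\begin{lemma}\label{lem:cmp}
Let $G$ be a marriage instance, $\mu$ a stable matching of $G$, and $M$ a stable matching of $G-X$. At most $2|X|$ vertices are matched by exactly one of $M$ and $\mu$. If $X\subseteq\mathcal B$, every man matched by $M$ is matched by $\mu$.
\end{lemma}
\begin{proof}
The vertices in question are the ends of the paths of $M\oplus\mu$. Suppose such a path $e_1,\dots,e_r$ has no end in $X$. Then it avoids $X$. Its first vertex prefers $e_1$ to being unmatched. As $e_1$ does not block the other matching, the second vertex prefers $e_2$ to $e_1$. Continuing, we find that $e_r$ blocks one of the matchings, a contradiction. So every path has an end in $X$.

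A path with one end in $X$ and the other end matched only by $M$ has even length, so its ends are on the same side. This gives the second claim.
\end{proof}

\section{Finding One Layer in NC}\label{sec:layer}
In this section $G$ is a marriage instance, $\nu=\nu(G)$, and accuracy parameters lie in $(0,1]$. We first allow deletions on both sides. We then spread the deleted women evenly, and finally avoid deleting women at all.

\subsection{Deleting Vertices on Both Sides}
For $x\in\mathbb R_{\ge0}^E$, let $|x|=\sum_ex_e$ and $d_v=\sum_{e\ni v}x_e$. Let $x_v(e)$ be the total weight of the edges that $v$ strictly prefers to $e$. For $e=(a,b)$ put
\[(Kx)_e=x_e+x_a(e)+x_b(e).\]
The inequalities $Kx\ge\mathbf 1$ are the usual fractional stability constraints \cite{rrv}. For each $v$ we have $\sum_{e\ni v}x_e(x_e/2+x_v(e))=d_v^2/2$. Therefore
\begin{equation}\label{eq:quad}
x^{\top}Kx=\tfrac12\sum_vd_v^2,\qquad \sum_{e\ni v}x_e(Kx)_e\ge\tfrac12d_v^2.
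\end{equation}
The next lemma uses multiplicative updates, in the spirit of parallel algorithms for positive linear programs \cite{ln,young}.

\begin{lemma}\label{lem:frac}
An algorithm fast in $1/\delta$ finds $x\ge0$ such that $\sigma_e:=(Kx)_e-1\ge0$ for all $e$, and $\sum_ex_e\sigma_e\le\delta\nu$.
\end{lemma}
\begin{proof}
Let $\eta=1/\lceil632/\delta\rceil$, $\gamma=\eta^2/m$ and $\tau=\eta^{-2}\lceil\log(3/\gamma)\rceil$. Start with $x^0_e=\gamma$. Let $x_e^{t+1}$ be
\[x_e^t(1+\eta g_e^t),\qquad g^t_e=1-(Kx^t)_e,\]
rounded up to a multiple of $\gamma$. Each step needs only prefix sums along the lists, on numbers of $O(\log(m/\delta))$ bits.

By induction, all weights are positive and all $d_v\le3$. Indeed, these conditions give $-5\le g_e^t\le1$, so the weights stay positive. By \eqref{eq:quad}, the next value of $d_v$ is at most $d_v+\eta(d_v-d_v^2/2)+\eta^2$. This expression increases on $[0,3]$ and is at most $3$ at $d_v=3$.

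Let $\bar x$ be the average of $x^0,\dots,x^{\tau-1}$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$,
\[\ln(3/\gamma)\ge\ln(x_e^\tau/x_e^0)\ge\eta\tau\bigl(1-(K\bar x)_e\bigr)-25\eta^2\tau.\]
Hence $(K\bar x)_e\ge1-26\eta$. Next, sum the inequalities
\[|x^{t+1}|\le|x^t|+\eta\bigl(|x^t|-(x^t)^\top Kx^t\bigr)+\eta^2\]
over $t$, using $|x^0|=\eta^2$. The quadratic form in \eqref{eq:quad} is convex, so $\bar x^\top K\bar x\le|\bar x|+2\eta$. Also $|\bar x|\le6\nu$, because $G$ has a vertex cover of size $2\nu$.

Return $x=\rho\bar x$, where $\rho=1/(1-26\eta)\le1+52\eta\le2$. Then $Kx\ge\mathbf 1$, and
\[\sum_ex_e\sigma_e\le\rho(\rho-1)|\bar x|+2\eta\rho^2\le632\eta\nu\le\delta\nu.\qedhere\]
\end{proof}

Given this $x$, let $G_{\mathcal A}$ consist of the edges $e=(a,b)$ with $x_a(e)<1/2$. Thus $G_{\mathcal A}$ arises by truncating the men's lists. Define $G_{\mathcal B}$ symmetrically. The analysis uses the interval representation of Teo and Sethuraman \cite{ts}.

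\begin{lemma}\label{lem:half}
\begin{enumerate}[(i)]
\item One of $G_{\mathcal A},G_{\mathcal B}$ has at most $(m+\nu)/2$ edges.
\item In any stable matching $\mu$ of $G_{\mathcal A}$, at most $8\delta\nu$ of the men who lost an edge are unmatched. The same holds for women in $G_{\mathcal B}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) An edge $e$ in both graphs satisfies $x_v(e)<1/2<x_v(e)+x_e$ at both endpoints $v$. Each vertex has at most one such edge, so there are at most $\nu$ common edges.

(ii) For $e=(a,b)$ let $I_e=[x_a(e),x_a(e)+x_e]$, and let
\[J_e=I_e-\sigma_e=[1-x_b(e)-x_e,\;1-x_b(e)].\]
The intervals $I_e$ at a man $a$ tile $[0,d_a]$ from best to worst. The intervals $J_e$ at a woman do not overlap, and her worse edges lie further left. Put $h_a=\min(d_a,1/2)$ and $W_e=\int_{I_e\cap[0,1/2]}p\,dp$. The sum of $W_e$ over $G_{\mathcal A}$ is $\sum_ah_a^2/2$.

By stability, each edge $e$ of $G_{\mathcal A}$ can be charged to an edge $f=(a,b)\in\mu$ in one of two ways. Either $e$ is at $a$, who weakly prefers $f$, or $e$ is at $b$, who strictly prefers $f$. Fix $f$ and let $\alpha=x_a(f)$.

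The edges charged to $f$ in the first way have total $W$-value at most $(h_a^2-\alpha^2)/2$. For those charged in the second way, the intervals $J_e$ lie to the left of $\alpha-\sigma_f\le\alpha$. The integral of $q$ over any bounded subset of $(-\infty,\alpha]$ is at most $\alpha^2/2$. Substituting $p=q+\sigma_e$, their total $W$-value is therefore at most $\alpha^2/2$ plus the sum of $x_e\sigma_e$ over these edges. Summing over $f$ gives
\[\sum_{a\notin V(\mu)}h_a^2/2\le\sum_ex_e\sigma_e\le\delta\nu.\]
A man who lost an edge has $h_a=1/2$, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:two}
An algorithm fast in $1/\varepsilon$ finds $X\subseteq V$ with $|X|\le\varepsilon\nu$ and a stable matching $M$ of $G-X$.
\end{lemma}
\begin{proof}
Let $r=\lceil\log2m\rceil$, $\delta=\varepsilon/(48r)$ and $G_0=G$. For $i=1,\dots,r$, apply Lemma \ref{lem:frac} to $G_{i-1}$, and let $G_i$ be the smaller of the two truncations. By Lemma \ref{lem:half}(i), $G_r$ has at most $\nu$ edges.

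Run $\lceil6/\varepsilon\rceil$ parallel Gale--Shapley rounds on $G_r$, and let $M$ be the resulting matching. Call a man \emph{active} if he is unmatched and has not exhausted his list. The number of active men never increases, and each of them uses a new edge in each round. So the final set $U_{r+1}$ of active men has size at most $\varepsilon\nu/6$, and $M$ is stable in $G_r-U_{r+1}$.

Let $X$ consist of $U_{r+1}$ and the vertices unmatched by $M$ that truncated their own lists at some step. A matched vertex prefers its edge to every edge that it cut off. Hence $M$ is stable in $G-X$.

To bound $|X|$, take a stable matching $\mu_i$ of each $G_i$, and put $\mu_{r+1}=M$. For $1\le i\le r$, let $U_i$ be the set of vertices that truncated their lists at step $i$ and are unmatched by $\mu_i$. Lemma \ref{lem:half}(ii) gives $|U_i|\le\varepsilon\nu/(6r)$. For $1\le i\le r+1$, the matching $\mu_i$ is stable in $G_{i-1}-U_i$, so $|V(\mu_{i-1})\setminus V(\mu_i)|\le2|U_i|$ by Lemma \ref{lem:cmp}. Every vertex of $X$ lies in some $U_i$ or in one of these differences. Thus $|X|\le3\sum_i|U_i|\le\varepsilon\nu$.
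\end{proof}

\subsection{Spreading the Deleted Women}
\begin{lemma}\label{lem:spread}
Let the women be partitioned into groups of size at most $C$. An algorithm fast in $C$ and $1/\gamma$ finds $F\subseteq\mathcal A$, $Z\subseteq\mathcal B$ and a stable matching of $G-F-Z$, such that $|F|\le\gamma\nu$ and $Z$ has at most $1+\log\nu$ women from each group.
\end{lemma}

Algorithm \ref{alg:spread} keeps a set $Y$ of \emph{waiting} women, and the invariant that $M$ is stable in $G-F-Z-Y$. We call an iteration of its outer loop a \emph{stage}. Waiting women take men from other women, who then wait in turn. The first time this reaches a group during a stage, one waiting woman of that group is deleted. So a stage reaches few groups, and its subproblems are small.

\begin{algorithm}
Get $M,X$ from Lemma \ref{lem:two} with accuracy $\gamma$;\\
$F:=X\cap\mathcal A$; $Y:=X\cap\mathcal B$; $Z:=\emptyset$;\\
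{\bf while} $Y\ne\emptyset$\\
\h $y:=|Y|$; unmark all groups;\\
\h {\bf loop}\\
\h\h mark each unmarked group that meets $Y$, and move one of its women from $Y$ to $Z$;\label{l:mark}\\
\h\h {\bf if} $|Y|\le y/2$ {\bf then} end the stage;\label{l:test}\\
\h\h $T:=$ the women of marked groups, except those in $Z$;\\
\h\h $H:=$ the edges from men $a\notin F$ to $T$ that $a$ weakly prefers to his situation in $M$;\\
\h\h get $N,X$ from Lemma \ref{lem:two} on $H$ with accuracy $1/(48C^2)$;\label{l:call}\\
\h\h add to $F$ the men of $X$, and the men matched into $T$ by $M$ but unmatched by $N$;\\
\h\h $M:=N$ together with the edges of $M$ that avoid $T$, $F$ and $V(N)$;\\
\h\h $Y:=(X\cap\mathcal B)\cup\{$women outside $T$ who just lost their partner$\}$;\\
{\bf return} $M,F,Z$;
\caption{Spreading the Deleted Women}\label{alg:spread}
\end{algorithm}

\begin{proof}
We first check the invariant. Line \ref{l:mark} preserves it and ensures $Y\subseteq T$. In an update, no man who stays outside $F$ becomes worse off. Suppose such a man prefers an edge $e$ to his new situation, and that its woman $b$ is outside $Z$ and the new $Y$. If $b\notin T$, her situation is unchanged, so she rejects $e$ by the old invariant. If $b\in T$, then $e$ is an edge of $H-X$, and she rejects it by the stability of $N$.

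Next we bound the effect of one update. Let $M_T$ consist of the edges of the old $M$ at $T$. It is stable in $H-Y$, where $Y\subseteq\mathcal B$. Compare both $M_T$ and $N$ with a stable matching of $H$, using Lemma \ref{lem:cmp}. This shows that at most $2|X|$ men are matched by $M_T$ and not by $N$. So $F$ grows by at most $3|X|$.

A woman of $T\setminus Y$ who is unmatched in $M$ has no edge in $H$, since such an edge would block. Hence $|N|\le|M_T|+|Y|$, and at most $|Y|+2|X|$ men are matched by $N$ and not by $M_T$. A woman outside $T$ loses her partner only if he is one of these men or lies in $X$. So $|Y|$ also grows by at most $3|X|$.

We claim that a stage makes at most $4C$ calls in line \ref{l:call}, and that each has $|X|\le y/(24C)$. Suppose fewer than $4C$ calls have been made, all obeying this bound. Each increased $|Y|$ by at most $y/(8C)$, and each marking decreased $|Y|$ by one. So at most $2y$ groups are marked. Then $\nu(H)\le|T|\le2Cy$, and the next call obeys the bound too.

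Now suppose the test in line \ref{l:test} fails after a call. The new $Y$ had more than $y/2$ women, and at most $y/24$ of them were in $T$. The others lay in unmarked groups, so at least $y/(4C)$ groups were newly marked. Thus $|Y|$ fell by at least $y/(8C)$ between the two tests. This can happen fewer than $4C$ times, which proves the claim.

A stage therefore adds at most $y/2$ men to $F$, adds at most one woman per group to $Z$, and at least halves $|Y|$. There are at most $1+\log\nu$ stages. Together they add to $F$ at most the initial value of $|Y|$, so $|F|\le\gamma\nu$.
\end{proof}

\subsection{Deleting Men Only}
\begin{theorem}\label{thm:one}
An algorithm fast in $1/\varepsilon$ finds $F\subseteq\mathcal A$ and a stable matching $M$ of $G-F$ with $|F|\le\varepsilon|M|$.
\end{theorem}
\begin{proof}
If $\varepsilon<1/m$, run the sequential Gale--Shapley algorithm. Otherwise let
\[L=4\lceil\log m\rceil+8,\qquad D=\lceil4L/\varepsilon\rceil,\qquad C=D+L.\]
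Form $G^*$ by replacing each man with $D$ \emph{copies} and each woman with a group of $C$ \emph{seats}. Over each edge $(a,b)$, put an edge from every copy of $a$ to every seat of $b$. Vertices rank edges by the underlying edge, and break ties by index.

Apply Lemma \ref{lem:spread} with $\gamma=\varepsilon/16$ to get $M^*,F^*,Z^*$. As $\nu(G^*)\le Dm\le5Lm^2\le2^{L-1}$, every woman has at least $D$ seats outside $Z^*$.

Call a man \emph{rejected} if one of his copies is outside $F^*$ and unmatched. A rejected man \emph{passes} all his edges. Any other man with a copy outside $F^*$ \emph{applies} along the worst underlying edge used by his copies, and passes the edges that he prefers to it. Let $M$ consist of the best application received by each woman. Let $F$ be the set of men who are neither matched in $M$ nor rejected.

We claim that a woman $b$ with a passed edge receives an application better than all her passed edges. Let $e=(a,b)$ be her best passed edge. Some copy of $a$ outside $F^*$ prefers each of its edges over $e$ to its situation in $M^*$. By stability, each seat of $b$ outside $Z^*$ is matched over $e$ or over an edge that $b$ prefers. At most $D-1$ seats are matched over $e$. So some seat is matched over a better edge $e'$. Since $e'$ is not passed, its man applies along it. This proves the claim.

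A man outside $F$ passes every edge that he prefers to his situation in $M$. Hence $M$ is stable in $G-F$.

The claim also shows that every woman with a matched seat is matched in $M$, so $|M^*|\le C|M|$. There are $|M|+|F|$ men who are not rejected, and each of their copies is matched or in $F^*$. Therefore
\[D(|M|+|F|)\le C|M|+\gamma\,\nu(G^*).\]
The set $V(M)\cup F$ covers $G$, so $\nu(G^*)\le2D(2|M|+|F|)$. We obtain $|F|\le\frac\varepsilon4|M|+\frac\varepsilon8(2|M|+|F|)$, and thus $|F|\le\varepsilon|M|$. Finally, $G^*$ has $mCD$ edges and $C=O(\varepsilon^{-1}\log 2m)$, so the algorithm is fast.
\end{proof}

\section{Finding Near-Popular Marriages in NC}\label{sec:mar}
\subsection{Certifying Near-Popular Matchings}
\begin{lemma}\label{lem:level}
Suppose each man has a level in $\{1,\dots,h\}$, and for every edge $(a,b)$ that blocks $M$, the woman $b$ is matched to a man of lower level than $a$. Then $u(M)\le2h-1$.
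\end{lemma}
\begin{proof}
Fix $M'$. Every gainer is an endpoint of an edge of $M'\setminus M$. Such an edge either blocks $M$ or has a loser as an endpoint.

For a blocking edge $(a,b)\in M'$, let $a'$ be the partner of $b$ in $M$. Define its successor to be $M'(a')$ if $a'$ is matched in $M'$, and the loser $a'$ otherwise. Different edges have different successors, and levels decrease along successors. So $M'\setminus M$ splits into sequences, each made of at most $h-1$ blocking edges followed by a non-blocking edge or a single loser. Each sequence contains at most $2h-1$ gainers and has a loser of its own.
\end{proof}

For example, let $a_1,a_2$ both prefer $b_1$ to $b_2$, and let each $b_i$ rank $a_i$ first. The only edge blocking $\{(a_1,b_2),(a_2,b_1)\}$ is $(a_1,b_1)$. We can give level $2$ to $a_1$ and level $1$ to $a_2$. Exchanging partners produces three gainers and one loser, so the bound is attained.

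\subsection{Algorithmic Results}
For $k\ge1$, form $G^{(k)}$ by replacing each edge with $k$ parallel edges labelled $1,\dots,k$. Men prefer lower labels and women prefer higher labels. Among equal labels the original order applies. This is the device that Kavitha \cite{kav} uses to enlarge a matching. Algorithm \ref{alg:mar} uses it in the first phase, and then repeatedly matches the deleted men to the remaining women.

\begin{algorithm}
{\bf Input:} Marriage instance $G$, integer $k\ge1$, $0<\varepsilon\le1/2$.\\
Get $M_1,F_1$ from Theorem \ref{thm:one} on $G^{(k)}$; $i:=1$;\\
{\bf while} $F_i\ne\emptyset$\\
\h $i:=i+1$;\\
\h $G_i:=$ the subgraph of $G$ induced by $F_{i-1}$ and the women not yet matched;\\
\h get $M_i,F_i$ from Theorem \ref{thm:one} on $G_i$;\\
{\bf return} $M:=M_1\cup\dots\cup M_i$, without labels;
\caption{Near-Popular Marriage}\label{alg:mar}
\end{algorithm}

\subsubsection{Correctness}
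Give a man $a\notin F_1$ the label $\ell$ of his edge in $M_1$, or $\ell=k$ if he is unmatched. Let $e=(a,b)$ be an edge of $G$. The stability of $M_1$ gives three facts.
\begin{enumerate}[(a)]
\item If $a$ prefers $e$ to his situation in $M$, then $b$ is matched in $M_1$, either with a label above $\ell$, or with label $\ell$ along an edge that she prefers to $e$.
\item If $a$ is unmatched, then $b$ is matched with label $k$.
\item If $\ell\ge2$, then $b$ is matched with label at least $\ell-1$.
\end{enumerate}
For (a) and (b), consider the copy of $e$ with label $\ell$. For (c), consider the copy with label $\ell-1$.

Give this man level $k+1-\ell$. By (a), he satisfies the condition of Lemma \ref{lem:level}. For $i\ge2$, give the men of $F_{i-1}\setminus F_i$ level $k+i-1$. Since $M_i$ is stable in $G_i-F_i$, a blocking edge at such a man ends at a woman outside $G_i$. She was matched in an earlier phase, to a man of lower level. So Lemma \ref{lem:level} applies.

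By (b) and (c), an augmenting path for $M_1$ in $G-F_1$ contains at least $k$ edges of $M_1$. Hence
\[|M_1|\ge\tfrac k{k+1}\bigl(\nu(G)-|F_1|\bigr)\ge\bigl(\tfrac k{k+1}-\varepsilon\bigr)\nu(G).\]

If $k=1$, every edge blocking $M$ meets $F_1$. Any $M'$ then has at most $|F_1|\le\varepsilon|M|$ blocking edges, and each other edge of $M'\setminus M$ contains a loser. So gainers outnumber losers by at most $2\varepsilon|M|$.

\subsubsection{Complexity}
With $F_0=\mathcal A$, we have $|F_i|\le\varepsilon|M_i|\le\varepsilon|F_{i-1}|$. There are thus at most $1+\lfloor\log n/\log(1/\varepsilon)\rfloor$ phases, and the largest level is at most $k+\lfloor\log n/\log(1/\varepsilon)\rfloor$. We have proved the following.

\begin{theorem}\label{thm:mar}
Given a marriage instance with strict preferences, an integer $k\ge1$ and $0<\varepsilon\le1/2$, an algorithm fast in $k$ and $1/\varepsilon$ finds a matching $M$ with
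\[u(M)\le2k-1+\frac{2\log n}{\log(1/\varepsilon)},\qquad |M|\ge\Bigl(\frac k{k+1}-\varepsilon\Bigr)\nu(G).\]
If $k=1$, then $M$ loses no vote by a margin of more than $2\varepsilon|M|$.
\end{theorem}

\begin{corollary}\label{cor:mar}
Fix $\delta>0$. In a marriage instance with strict preferences, a matching of size at least $(1-\delta)\nu(G)$ can be found
\begin{enumerate}[(i)]
\item with factor $O(\log n/\log\log n)$, in NC with near-linear work, or
\item with factor $O(1/\delta)$, in $O(n^\delta)$ time and $O(mn^\delta)$ work.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume $\delta<1$ and take $k=\lceil2/\delta\rceil$. For (i) take $\varepsilon=\min(\delta/2,1/\log n)$. For (ii) take $\varepsilon=\min(\delta/2,n^{-c\delta})$ with a small enough absolute constant $c>0$.
\end{proof}

\subsection{Short Preference Lists}
When the lists are short, two levels suffice. The proof uses the shattering argument of Beck \cite{beck}.

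\begin{theorem}\label{thm:short}
In a marriage instance with strict lists of length at most $\Delta$, a zero-error randomized algorithm finds a matching with $u(M)\le3$ in expected time $(\Delta\log n)^{O(1)}$ and expected work $m(\Delta\log n)^{O(1)}$.
\end{theorem}
\begin{proof}
Color each edge red independently with probability $p=1/(6\Delta^3)$. Run parallel Gale--Shapley rounds, except that a man who is about to propose along a red edge retires to a set $F$. In each round the expected number of active men shrinks by a factor of at least $1-p$. So after $\lceil3p^{-1}\ln n\rceil$ rounds none remains, except with probability $n^{-2}$. The matching is then stable in $G-F$.

Call two men adjacent if they have a common neighbor. At most $n(e\Delta^2)^t$ sets of $t$ men are connected. Each man independently has a red edge with probability at most $1/(6\Delta^2)$. So for $t=\lceil3\log n\rceil$, the probability that $F$ contains a connected set of $t$ men is at most $n2^{-t}\le n^{-2}$.

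If there is no such set, $t\Delta$ further rounds find a stable matching between $F$ and the unmatched women. If either run fails to finish, start again. Lemma \ref{lem:level} applies with level $2$ on $F$ and level $1$ elsewhere.
\end{proof}

\subsection{Pareto Optimal House Allocation}
In house allocation only the applicants have preferences. Zheng and Garg \cite{zg} find a Pareto optimal matching either in $\tilde O(\sqrt m)$ time on $O(m)$ processors, or in RNC through weighted matching.

\begin{corollary}\label{cor:po}
With strict preferences, a Pareto optimal house allocation can be found in NC with near-linear work.
\end{corollary}
\begin{proof}
Let every house rank the applicants by index, and run Algorithm \ref{alg:mar} with $k=1$ and $\varepsilon=1/2$. With such rankings, the unique stable matching lets the applicants choose their best free house in order of index. So the output is the serial dictatorship in which applicants choose by level and then by index. Every serial dictatorship is Pareto optimal \cite{acmm}.
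\end{proof}

\section{Finding Near-Popular Roommate Matchings in NC}\label{sec:room}
\subsection{Certifying Near-Popular Matchings}
\begin{lemma}\label{lem:anchor}
Let $M$ be a maximal matching. Suppose each of its edges has a level in $\{1,\dots,h\}$ and a designated endpoint, its \emph{anchor}. Suppose every blocking edge at an anchor of level $i$ ends at a vertex matched at a level below $i$. Then $u(M)\le4h+2$.
\end{lemma}
\begin{proof}
Note that no blocking edge joins two anchors. Fix $M'$ and measure distances in $M\oplus M'$. Every vertex on one of its edges is a gainer or a loser.

We show by induction that a gainer $v$ that is an anchor of level $i$ is within distance $2i-1$ of a loser. Let $w$ be its partner in $M'$. If $w$ is not a loser, then $(v,w)$ blocks $M$. In that case the partner of $w$ in $M$ is an anchor of lower level at distance at most $2$ from $v$, and it is a loser or is covered by the induction.

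Any other gainer matched in $M$ is adjacent to an anchor. By maximality, a gainer unmatched in $M$ is adjacent to a matched vertex. So every gainer is within distance $2h+1$ of a loser. As $M\oplus M'$ consists of paths and cycles, each loser accounts for at most $4h+2$ gainers.
\end{proof}

\subsection{Algorithmic Results}
Each phase works on the graph $H$ induced by the unmatched vertices, with isolated vertices removed. Form a marriage instance $H'$ with one man $v$ and two women $v',v''$ for every vertex $v$. The man $v$ replaces each neighbor $w$ in his list by $w',w''$. The women $v',v''$ rank men as $v$ ranks its neighbors.

\begin{algorithm}
Get $N,F$ from Theorem \ref{thm:one} on $H'$ with $\varepsilon=1/2$;\\
$\pi(v):=w$ if $N$ matches the man $v$ to $w'$ or $w''$; call $v$ a \emph{child} of $w$;\\
{\bf for each} $w$ with a child {\bf in parallel do}\\
\h select one child $v$ and its arc $v\to w$, choosing a child on no cycle of $\pi$ if $w$ has two children;\\
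// the selected arcs form disjoint paths and cycles\\
match alternate arcs of each path, starting with its last arc;\\
take a maximum matching in each cycle;\\
in each matched arc, make the child the anchor;
\caption{One Phase for Roommates}\label{alg:room}
\end{algorithm}

\subsubsection{Correctness}
Call a vertex \emph{full} if it has two children. At most one child of a vertex lies on a cycle of $\pi$, so the selection is possible, and no selected cycle contains a full vertex. On a path only the first vertex can stay unmatched, and it has no child. Thus every full vertex $w$ is matched, either to a child or to $\pi(w)$.

The stability of $N$ has the following consequence.
\begin{itemize}
\item[($*$)] Let $v\notin F$ have a neighbor $w$ in $H$. If $\pi(v)$ is undefined, or $v$ prefers $w$ to $\pi(v)$, then $w$ is full and prefers both its children to $v$.
\end{itemize}
Let $S$ be the set of full vertices $v$ for which $\pi(v)$ is defined and is strictly worse than both children. Suppose $v\in S$ has the child $c$. By ($*$), $c$ is full and prefers both its children to $v=\pi(c)$, so $c\in S$. Then $S$ contains $2|S|$ distinct children, which forces $S=\emptyset$.

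It follows that every full vertex gets a partner at least as good as its worse child. An anchor $v$ is outside $F$ and is matched to $\pi(v)$. By ($*$), no edge of $H$ at $v$ blocks. Any blocking edge at $v$ therefore ends at a vertex matched in an earlier phase. We repeat phases until $H$ is empty, and apply Lemma \ref{lem:anchor} with phases as levels.

\subsubsection{Complexity}
The graph of $\pi$ is a directed pseudoforest, like the switching graphs used in \cite{hg}. Pointer jumping finds its cycles and ranks the selected paths and cycles in polylogarithmic time and near-linear work.

At least $|N|/2$ arcs are selected, and at least a third of them are matched. So the phase matches at least $|N|/3$ vertices. Let $R$ be the set of vertices outside $F$ with $\pi$ undefined. By ($*$), all their neighbors are matched, so all of $R$ leaves $H$. Since $|V(H)|=|R|+|N|+|F|\le|R|+\frac32|N|$, at least
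\[\max(|R|,|N|/3)\ge\tfrac2{11}|V(H)|\]
vertices leave. Hence there are $O(\log n)$ phases.

\begin{theorem}\label{thm:room}
In a roommates instance with strict preferences, a matching with $u(M)=O(\log n)$ can be found in NC with near-linear work.
\end{theorem}

By the $\Omega(\log n)$ instances of \cite{hk}, no algorithm has an asymptotically better worst-case guarantee.

\section{Hardness of Popular Matchings}\label{sec:hard}
A \emph{comparator circuit} $\Gamma$ has $w$ wires with Boolean inputs and a sequence of $s$ gates. Each gate acts on two wires, putting the maximum of their values on one and the minimum on the other. Finding the final value of a given wire is CC-complete \cite{ms,cfl}. We call a search problem \emph{CC-hard} if an NC algorithm can find this value from any valid answer to one instance that it constructs.

We use a variant $G(\Gamma)$ of the standard reduction \cite{ms,cfl}. The gates cut the wires into segments, and there is a woman for each segment. For each input equal to $1$, create a man who lists only the first segment of that wire. Then, for each gate in order, create two men. Both list the two incoming segments, then the maximum output, then the minimum output. Women rank men in order of creation.

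The unique stable matching lets the men choose in this order. If $c$ incoming segments of a gate are already taken, its men take the other $2-c$ and the first $c$ outputs. So every man and every non-final segment is matched. The final segment of a wire is unmatched exactly when the wire ends with value $0$.

\subsection{Factors Below $3/2$}
The next reduction uses the last resort posts of \cite{aikm}.

\begin{theorem}\label{thm:hard}
In marriage instances with strict preferences, finding a popular matching is NC-equivalent to finding a stable matching. Finding a matching with $u(M)<3/2$ is CC-hard, even if all lists have length at most five.
\end{theorem}
\begin{proof}
Stable matchings are popular \cite{gar}. Conversely, given $G$, add a new private woman at the end of each man's list. Let $M$ be a matching of the new instance, and suppose $(a,b)$ blocks $M\cap E(G)$ in $G$. Match $a$ with $b$, and give the former partner of $b$, if any, his private woman.

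If $b$ was matched, this makes three gainers and at most two losers. Otherwise it makes two gainers and at most one loser. So $u(M)<3/2$ implies that $M\cap E(G)$ is stable in $G$. For the last claim take $G=G(\Gamma)$, whose lists have length at most four.
\end{proof}

\subsection{Perfect Matchings}
A perfect matching that minimizes the sum of all ranks is Pareto optimal, so its factor is at most $n-1$. It can be found in RNC \cite{mvv}. We show that this is essentially the best possible.

\begin{theorem}\label{thm:perfect}
Fix $0<\delta<1$. Given a marriage instance with strict preferences that has a perfect stable matching, it is CC-hard to find a perfect matching with $u(M)\le n^{1-\delta}$.
\end{theorem}
\begin{proof}
We build a block in which every perfect matching describes a claimed computation of $\Gamma$. We then join many blocks so that a repeated false claim creates a long path of blocking edges.

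\emph{Literals.} For $0\le t\le s$, the literal $(t,j,\beta)$ says that wire $j$ has value $\beta\in\{0,1\}$ after $t$ gates. The following pairs of literals \emph{conflict}:
\begin{enumerate}[(i)]
\item $(t,j,0)$ and $(t,j,1)$;
\item $(t,j,\beta)$ and $(t-1,j,1-\beta)$, if gate $t$ does not act on $j$;
\item $(t,j,0)$ and $(t,j',1)$, if gate $t$ puts its maximum on $j$ and its minimum on $j'$.
\end{enumerate}
Two true literals never conflict. Let $c$ be the number of conflicting pairs.

\emph{The block.} Let $\Gamma_t$ consist of the first $t$ gates. Obtain $\bar\Gamma_t$ from it by negating the inputs and exchanging maximum and minimum in each gate. This negates every value. Let $G_0$ be the disjoint union of all $G(\Gamma_t)$ and $G(\bar\Gamma_t)$.

For $\lambda=(t,j,\beta)$, let $b_\lambda$ be the final segment of wire $j$ in $G(\Gamma_t)$ if $\beta=0$, and in $G(\bar\Gamma_t)$ if $\beta=1$. The stable matching $\mu$ of $G_0$ leaves unmatched exactly the women $b_\lambda$ with $\lambda$ true.

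A block consists of $G_0$ and a mirror copy with the sexes exchanged. Let $a_\lambda$ be the mirror image of $b_\lambda$. Add the \emph{twin edge} $(a_\lambda,b_\lambda)$, ranked last by both ends. A perfect matching of the block \emph{asserts} $\lambda$ if it contains this edge.

Suppose the asserted literals have no conflict. We claim that they are exactly the true ones. Let $z$ be the number of inputs equal to $0$. The graph $G(\Gamma_t)$ has $z$ more women than men, and its men have no outside edges. So exactly $z$ literals $(t,j,0)$ are asserted for each $t$. Likewise exactly $w-z$ literals $(t,j,1)$ are asserted. By (i), they give each wire one value at each time.

At time $0$ the graph forces the true values. By (ii), step $t$ changes no wire outside gate $t$. It therefore preserves the number of zeros on the two wires of that gate. By (iii), it orders these two values correctly. The claim follows by induction.

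\emph{The instance.} Let a block have $q$ vertices. Take $Q=(2cq)^{\lceil1/\delta\rceil}$ blocks, so that $n=Qq$. For each ordered conflicting pair $(\lambda,\lambda')$ and all $i>i'$, add a \emph{cross edge} from $a_\lambda$ in block $i$ to $b_{\lambda'}$ in block $i'$. Each vertex ranks its cross edges just above its twin edge and below its other edges. The instance can be built in NC.

In every block, take $\mu$, its mirror image, and the twin edges of the true literals. This matching is perfect, and no edge within a block blocks it. Each cross edge has an endpoint that belongs to a false literal, and this endpoint prefers its partner. So the matching is stable.

\emph{Decoding.} Let $M$ be any perfect matching. Every block has equally many men and women, and men have cross edges only to earlier blocks. By induction on the blocks, $M$ uses no cross edge.

Suppose every block asserts a conflicting pair. Then one pair $\{\lambda,\lambda'\}$ is asserted in $r\ge Q/c$ blocks. Going through these blocks in order, pick the twin edges of $\lambda$ and $\lambda'$ alternately. A cross edge joins the man of each picked edge after the first to the woman of the preceding one. Replacing the $r$ picked edges by these $r-1$ cross edges gives $2(r-1)$ gainers and two losers. Since $Q^\delta\ge2cq$,
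\[u(M)\ge Q/c-1\ge2n^{1-\delta}-1>n^{1-\delta}.\]
So if $u(M)\le n^{1-\delta}$, some block has no conflict. We find it in NC and read the output of $\Gamma$ from its asserted literals.
\end{proof}

\section{Summary and Open Problems}\label{sec:open}
With strict two-sided preferences, exact popularity is as hard in parallel as stable marriage, while a logarithmic unpopularity factor is achievable in NC with near-linear work. For roommates this matches the best worst-case guarantee of any algorithm. For marriage, unless $\mathrm{CC}\subseteq\mathrm{NC}$, the factor achievable in NC jumps from $O(\log n/\log\log n)$ to $n^{1-o(1)}$ when a nearly maximum matching is required to be perfect.

We have not determined the best factor for marriage without a size requirement. Our results leave a gap between $3/2$ and $O(\log n/\log\log n)$, and the main question is whether a constant is achievable in NC. For short lists the gap is between $3/2$ and $3$, and it would also be useful to remove the randomness from Theorem \ref{thm:short}.

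\begin{thebibliography}{99}
\bibitem{gar} P. G\"ardenfors, ``Match making: assignments based on bilateral preferences,'' \emph{Behavioral Science}, vol.~20, 1975.
\bibitem{gs} D. Gale and L. S. Shapley, ``College admissions and the stability of marriage,'' \emph{Amer. Math. Monthly}, vol.~69, 1962.
\bibitem{ms} E. W. Mayr and A. Subramanian, ``The complexity of circuit value and network stability,'' \emph{J. Comput. Syst. Sci.}, vol.~44, 1992.
\bibitem{cfl} S. A. Cook, Y. Filmus, and D. T. M. L\^e, ``The complexity of the comparator circuit value problem,'' \emph{ACM Trans. Comput. Theory}, vol.~6, 2014.
\bibitem{hg} C. Hu and V. K. Garg, ``NC algorithms for popular matchings in one-sided preference systems and related problems,'' arXiv:1910.13386, 2019.
\bibitem{aikm} D. J. Abraham, R. W. Irving, T. Kavitha, and K. Mehlhorn, ``Popular matchings,'' \emph{SIAM J. Comput.}, vol.~37, 2007.
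\bibitem{mcc} R. M. McCutchen, ``The least-unpopularity-factor and least-unpopularity-margin criteria for matching problems with one-sided preferences,'' in \emph{LATIN}, 2008.
\bibitem{hk} C.-C. Huang and T. Kavitha, ``Near-popular matchings in the roommates problem,'' \emph{SIAM J. Discrete Math.}, vol.~27, 2013.
\bibitem{kav} T. Kavitha, ``A size-popularity tradeoff in the stable marriage problem,'' \emph{SIAM J. Comput.}, vol.~43, 2014.
\bibitem{fmp} T. Feder, N. Megiddo, and S. A. Plotkin, ``A sublinear parallel algorithm for stable matching,'' \emph{Theoret. Comput. Sci.}, vol.~233, 2000.
\bibitem{fkps} P. Flor\'een, P. Kaski, V. Polishchuk, and J. Suomela, ``Almost stable matchings by truncating the Gale--Shapley algorithm,'' \emph{Algorithmica}, vol.~58, 2010.
\bibitem{or} R. Ostrovsky and W. Rosenbaum, ``Fast distributed almost stable matchings,'' in \emph{PODC}, 2015.
\bibitem{cha} Y.-J. Chang and K. Chatterjee, ``A few shared random bits suffice for constant-round almost stable matching,'' arXiv:2608.24102, 2026.
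\bibitem{zg} X. Zheng and V. K. Garg, ``Parallel and distributed algorithms for the housing allocation problem,'' arXiv:1905.03111, 2019.
\bibitem{mvv} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol.~7, 1987.
\bibitem{cggrt} A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, and T. Thierauf, ``Bipartite matching is in NC,'' ECCC TR26-100, 2026.
\bibitem{rrv} A. E. Roth, U. G. Rothblum, and J. H. Vande Vate, ``Stable matchings, optimal assignments, and linear programming,'' \emph{Math. Oper. Res.}, vol.~18, 1993.
\bibitem{ln} M. Luby and N. Nisan, ``A parallel approximation algorithm for positive linear programming,'' in \emph{STOC}, 1993.
\bibitem{young} N. E. Young, ``Sequential and parallel algorithms for mixed packing and covering,'' in \emph{FOCS}, 2001.
\bibitem{ts} C.-P. Teo and J. Sethuraman, ``The geometry of fractional stable matchings and its applications,'' \emph{Math. Oper. Res.}, vol.~23, 1998.
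\bibitem{beck} J. Beck, ``An algorithmic approach to the Lov\'asz local lemma. I,'' \emph{Random Structures Algorithms}, vol.~2, 1991.
\bibitem{acmm} D. J. Abraham, K. Cechl\'arov\'a, D. F. Manlove, and K. Mehlhorn, ``Pareto optimality in house allocation problems,'' in \emph{ISAAC}, 2004.
\end{thebibliography}

\end{document}
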